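# Exact Worst-Case Training-Conditional Coverage for Uniformly Stable Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pournaderi and Xiang bounded the training-conditional miscoverage of full-conformal and jackknife+ regions for uniformly stable models with $p$ parameters. Their bound exceeds the nominal level by about $a=L\kappa c\sqrt{2n\log(2p)}$, where $c$ is the stability parameter, $\kappa$ is the condition number of the parametrization, and $L$ bounds the residual density at the mean parameter. The factors $\kappa$ and $\sqrt{\log p}$ come from a change of norm and a union bound. We show that both are necessary and that even the leading constant is optimal. As the dimension grows, the worst-case probability of an excess above $ta$, $0<t<1$, tends to $1-t$ for full conformal and to $\min\{1,2-2t\}$ for jackknife+. For CV+ with many large folds the worst-case excess is $a/2$, whereas the known bound grows linearly with the fold size. We also find the finite-sample order of the worst case in all parameters, for general and for linear models.

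## I. Introduction and Problem Formulation

Conformal prediction turns a regression algorithm into a prediction region whose coverage is guaranteed on average over the training data [3]. Let $\mathbf D_n=(Z_1,\dots,Z_n)$, with $Z_i=(X_i,Y_i)\in\mathcal X\times\mathbb R$, be an i.i.d. sample, and let $Z=(X,Y)$ be an independent test point with the same law. A user who trains once is concerned with the *training-conditional* miscoverage
$$P_e(\mathbf D_n):=\mathbb P\big(Y\notin\hat C_\alpha(X)\mid\mathbf D_n\big),$$
where $\alpha\in(0,1)$ is the nominal level. For split conformal it rarely exceeds $\alpha$ by much [4]. For full conformal and jackknife+ it can be close to one with probability about $\alpha$ [5].

Pournaderi and Xiang [1] restore a guarantee under three assumptions, recalled in Section III: uniform stability, a bi-Lipschitz parametrization, and a bounded residual density at the mean parameter. They show that, with probability at least $1-\epsilon-\delta$,
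$$P_e\le\alpha+\sqrt{\frac{\log(2/\delta)}{2n}}+mL\kappa c\Big(2+\sqrt{2n\log\frac{2p}{\epsilon}}\Big).\tag{1}$$
Here $m$ is the fold size for CV+, and $m=1$ for the other two methods. The same bounds appear in their 2026 journal paper [2].

This work determines how far (1) can be improved under those assumptions. The factor $m$ can be deleted, and $\kappa$ need not multiply $\sqrt{\log(1/\epsilon)}$. The dimension term, however, is exact for full conformal and jackknife+, including its constant.

## II. Background and Related Work

### A. Full-Conformal, Jackknife+ and CV+

We use absolute residuals and a symmetric, deterministic algorithm. CV+ [6] has $K\ge2$ folds of size $m=n/K$, and jackknife+ is the case $m=1$. Put $N=n-m$ for CV+ and $N=n$ for full conformal.

Fix a test point $z=(x,y)$. For CV+, let $\hat\mu_i$ be the fit that omits the fold of $i$. For full conformal, let every $\hat\mu_i$ be the fit on $\mathbf D_n\cup z$. Define
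$$R_i=|Y_i-\hat\mu_i(X_i)|,\qquad R_i'=|y-\hat\mu_i(x)|,\qquad \pi(z)=\frac1n\#\{i:R_i\ge R_i'\}.$$
Let $k_\alpha=\lceil(1-\alpha)(n+1)\rceil$. Full conformal misses $z$ when $R_i<R_i'$ for at least $k_\alpha$ indices. CV+ misses $z$ when $y>\hat\mu_i(x)+R_i$ for at least $k_\alpha$ indices, or $y<\hat\mu_i(x)-R_i$ for at least $k_\alpha$ indices. Since $\alpha n-2\le n-k_\alpha\le\alpha n$, every method satisfies
$$z\text{ is missed}\ \Longrightarrow\ \pi(z)\le\alpha,\tag{2}$$
$$\pi(z)\le\alpha-2/n\ \text{ and }\ y\ge\max_i\hat\mu_i(x)\ \Longrightarrow\ z\text{ is missed}.\tag{3}$$

### B. Guarantees under Stability

Dimension-free guarantees were obtained by Liang and Barber [7], Amann, Leeb and Steinberger [8], and Amann [9]. They inflate the region or require regularity of a conditional law, such as that of $Y$ given $X$ or of the fitted score given $\mathbf D_n$. In contrast, [1] uses no inflation and assumes a density for one deterministic predictor only.

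The optimal generalization bound for a uniformly stable loss is now known [11], [12]. It does not settle our question, because the miscoverage indicator of a stable predictor is not a stable loss. The lower bounds of [13] concern split calibration under covariate shift. To our knowledge, the sharpness of the stability term in (1) has not been studied.

### C. Counterexamples without Stability

We borrow two devices from counterexamples for unstable algorithms: the modular sum of Bian and Barber [5], and the product of signs in Barber, Candès, Ramdas and Tibshirani [6, Theorem 2]. Our limiting upper bounds localize the tournament count of [6] and the fold-wise argument of [5], which uses Rüschendorf's bound for averaged p-values [14]. The main new step is to find the largest fraction of the population on which such counterexamples can act under the assumptions of [1].

## III. Worst-Case Conditional Coverage

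A *problem* consists of a space $\mathcal X$, a data distribution, bounded predictors $\mu_\beta$ indexed by $\beta\in\mathbb R^p$, and a symmetric algorithm $T$ with values in $\mathbb R^p$. All maps are measurable. Let $\bar\beta=\mathbb E\,T(\mathbf D_N)$. We state the assumptions of [1] at the sample sizes that enter the bounds.

**Assumption 1 (Uniform stability).** Deleting one point from a sample $D$ with $N\le|D|\le n+1$ changes $\mu_{T(D)}$ by at most $c/2$ in supremum norm.

**Assumption 2 (Bi-Lipschitz model).** For some $0<\kappa_1\le\kappa_2$ and all $\beta,\beta'$,
$$\kappa_1\|\beta-\beta'\|_\infty\le\|\mu_\beta-\mu_{\beta'}\|_\infty\le\kappa_2\|\beta-\beta'\|_\infty .$$

**Assumption 3 (Bounded density).** The variable $|Y-\mu_{\bar\beta}(X)|$ has a density bounded by $L$.

The *general class* consists of all problems satisfying these assumptions with given $p$ and $c,L,\kappa_1,\kappa_2>0$. The *linear class* is the subclass in which $\beta\mapsto\mu_\beta$ is linear. Put $\kappa=\kappa_2/\kappa_1$ and
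$$\Gamma=\begin{cases}\kappa\sqrt{\log(2p)}&\text{for the general class},\\0&\text{for the linear class},\end{cases}\qquad a=Lc\sqrt{2n}\,\Gamma .$$
For a given method and class, define the worst-case tail and quantile by
$$\Psi(x)=\sup_{\text{problems}}\mathbb P(P_e>\alpha+x),\qquad Q(\delta)=\inf\{x\ge0:\Psi(x)\le\delta\}.$$

We first remove the slack from (1).

**Theorem 1 (Upper bound).** Let $n\ge5$ and $\epsilon,\delta\in(0,1)$. In either class, for full conformal and for CV+ with any fold size,
$$\mathbb P\left(P_e>\alpha+\sqrt{\frac{\log(2/\delta)}{2n}}+a+6Lc\sqrt{2n\log\frac{5(1+\Gamma)}{\epsilon}}\right)\le\epsilon+\delta .$$

The order of this bound cannot be improved.

**Theorem 2 (Matching lower bound).** There are $C_\alpha,\delta_\alpha>0$, depending only on $\alpha$, such that the following holds. If $2\le p\le e^n$ and $e^{-n}\le\delta\le\delta_\alpha$, then in either class, for full conformal and for CV+ with any fold size,
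$$C_\alpha^{-1}\mathcal R\le Q(\delta)\le C_\alpha\mathcal R,\qquad \mathcal R=\min\left\{1,\ \sqrt{\frac{\log(1/\delta)}n}+Lc\sqrt n\Big(\Gamma+\sqrt{\log(1/\delta)}\Big)\right\}.$$

When the dimension term dominates, the worst case can be computed exactly, and it separates the three methods.

**Theorem 3 (Exact tails).** Consider the general class with $\alpha$ fixed and all other parameters depending on $n$. Suppose that
$$p\to\infty,\qquad\log p=o(n),\qquad a\to0,\qquad a\sqrt n\to\infty .$$
Then, for every fixed $t>0$:

1. For full conformal, $\Psi(ta)\to(1-t)_+$.
2. For jackknife+, and for CV+ with $ma\to0$, $\Psi(ta)\to\min\{1,2(1-t)_+\}$.
3. For CV+ with $ma\to\infty$ and $K\to\infty$, $\Psi(ta)\to1$ if $t<1/2$, and $\Psi(ta)\to0$ if $t>1/2$.

Inverting these tails gives the quantiles.

**Corollary 1 (Optimal constants).** For fixed $\delta\in(0,1)$, the ratio $Q(\delta)/a$ tends to $1-\delta$, $1-\delta/2$ and $1/2$ in the three cases, respectively.

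For $m=1$ and fixed $\epsilon,\delta$, the right side of (1) is $\alpha+(1+o(1))a$ in this regime. If its last term is multiplied by any $t<1$, the bound becomes false as soon as $\epsilon+\delta<1-t$.

**Remark 1.** The examples rest on a geometric fact (Lemma 4). A stable estimator can stay at distance nearly $(c/\kappa_1)\sqrt{n\log(p)/2}$ from its own mean on *every* sample. Inside this unvisited ball the model can vary at speed $\kappa_2$ without affecting stability. Residuals that have density $L$ at $\bar\beta$ can therefore nearly coincide, on a set of mass almost $a$, at every parameter the algorithm returns. Arbitrarily small perturbations then decide whether that set is covered.

## IV. Consequences for Ridge Regression

With bounded features and responses and a fixed penalty, ridge regression has $c=C/n$ [10] and $\kappa=\sqrt p$ [1]. For fixed $L$, this gives
$$a=LC\sqrt{2p\log(2p)/n},$$
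which is the rate reported in [1].

No argument that uses only these constants can do better. If $p\to\infty$ and $p\log p=o(n)$, Theorem 3 supplies learners with the same constants whose excess miscoverage is of this size. If $p\log p\ge n$ and $p\le e^n$, Theorem 2 gives a constant excess with constant probability, although the stability is of order $1/n$.

For CV+, the two regimes of Theorem 3 meet at $m\asymp\sqrt{n/(p\log p)}$. This is the fold size at which (1) stops being informative. Beyond it, as long as $K\to\infty$, the true worst-case quantile decreases.

Ridge regression itself is linear. Under Assumption 3, Theorem 1 bounds its excess by $O(\sqrt{\log(1/\delta)/n})$ in every dimension, for every fold size, and without inflation. The dimension term in (1) is thus the cost of allowing nonlinear models, for which $\mu_{\mathbb E\hat\beta}$ and $\mathbb E\mu_{\hat\beta}$ can differ.

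## V. Conclusion

Under the assumptions of [1], we found the finite-sample order of the worst-case training-conditional miscoverage and its exact high-dimensional tails. The examples are adversarial, depend on $n$, and are not constructed by risk minimization. Their response is a function of the features, so they do not conflict with guarantees that assume a conditional density. The case $p=1$ remains open, as do the exact CV+ constants when $K$ is bounded or $ma$ has a finite positive limit.

## Appendix A. Proof for the Upper Bound

We use two standard results. A centered function of $k$ independent variables with differences bounded by $c$ is sub-Gaussian with variance proxy $kc^2/4$ [15]. The empirical distribution function of $k$ i.i.d. variables has uniform error above $\nu$ with probability at most $2e^{-2k\nu^2}$ [16].

The second result has the following consequence. If the pairs $(\chi_i,S_i)$ are i.i.d. and $\chi_i$ is Bernoulli with mean $b$, then
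$$\mathbb E\sup_r\Big|\frac1k\sum_{i\le k}\chi_i\mathbf 1\{S_i\ge r\}-\mathbb P(\chi_1=1,S_1\ge r)\Big|\le3\sqrt{b/k}.\tag{4}$$
Indeed, conditioning on the $\chi_i$ and integrating the tail bound contributes at most $\sqrt{\pi b/(2k)}$, and the fluctuation of $\sum\chi_i$ contributes at most $\sqrt{b/k}$.

Let $\bar\mu(x)=\mathbb E\mu_{T(\mathbf D_N)}(x)$, $\rho(z)=|y-\bar\mu(x)|$, and $\tau=c\sqrt{8n}$. Note that $a=L\tau\Gamma/2$.

**Lemma 1.** For all $r$ and all $w\ge0$, $\mathbb P(r\le\rho(Z)\le r+w)\le a+Lw$.

*Proof.* In the linear class, $\bar\mu=\mu_{\bar\beta}$. In general, each coordinate of $T(\mathbf D_N)$ has differences bounded by $c/\kappa_1$. The sub-Gaussian maximal inequality gives
$$\|\bar\mu-\mu_{\bar\beta}\|_\infty\le\kappa_2\,\mathbb E\|T(\mathbf D_N)-\bar\beta\|_\infty\le\kappa c\sqrt{n\log(2p)/2}=\frac a{2L}.$$
Apply Assumption 3 to the interval widened by this amount on each side. ∎

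For fixed $z$, let $I_w(z)$ be the fraction of indices $i$ with $\rho(Z_i)>\rho(z)+w$ but $R_i<R_i'$.

**Lemma 2.** If $n\ge5$ and $w\ge\tau$, then $\mathbb E I_w(z)\le5(a+Lw)e^{-w^2/\tau^2}$.

*Proof.* Condition on $Z_i$, and suppose $d=\rho(Z_i)-\rho(z)>w$. Then $d>6c$. If $R_i<R_i'$, then $|\hat\mu_i-\bar\mu|>d/2$ at $x$ or at $X_i$.

For CV+, $\hat\mu_i$ is trained on $N$ points independent of $Z_i$. For full conformal, we obtain such a fit by deleting $z$ and replacing $Z_i$ with an independent copy. This changes predictions by at most $3c/2<d/4$. In both cases, the conditional probability that $R_i<R_i'$ is at most
$$4\exp\big(-2(d/4)^2/(nc^2)\big)=4e^{-d^2/\tau^2}.$$
By Lemma 1, each event $d\in(jw,(j+1)w]$ has probability at most $a+Lw$. Finally, $4\sum_{j\ge1}e^{-j^2w^2/\tau^2}\le5e^{-w^2/\tau^2}$. ∎

*Proof of Theorem 1.* Let $G(r)=\mathbb P(\rho(Z)>r)$. Let $\mathcal E$ be the event that its empirical version is uniformly within $\nu$ of it. Randomizing at the atoms of $\rho(Z)$ gives a uniform variable $V$ on $[0,1]$ such that $(Z,V)$ is independent of $\mathbf D_n$ and
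$$G(\rho(Z))\le V\le G(\rho(Z)-).$$
On $\mathcal E$, Lemma 1 gives, for every $w\ge0$,
$$\pi(Z)\ge G(\rho(Z)+w)-\nu-I_w(Z)\ge V-a-Lw-\nu-I_w(Z).$$

Let $\ell\ge1$ and $s_0=L\tau\sqrt\ell$. Condition on $(Z,V)$, suppose $V=\alpha+\nu+a+2s$ with $s>s_0$, and choose $w=s/L$. By (2), a miss on $\mathcal E$ forces $I_w(Z)\ge s$. By Lemma 2 and Markov's inequality, this has probability at most $5(1+\Gamma)e^{-(s/(L\tau))^2}$. Integrating over $V$ yields
$$\mathbb P\big(Z\text{ is missed},\ \mathcal E,\ V>\alpha+\nu+a+2s_0\big)\le5(1+\Gamma)s_0e^{-\ell}.\tag{5}$$

Take $\ell=\log(5(1+\Gamma)/\epsilon)$ and $\nu=\sqrt{\log(2/\delta)/(2n)}$. By Markov's inequality, the conditional probability of the event in (5) given $\mathbf D_n$ exceeds $s_0$ with probability at most $\epsilon$. Also $\mathbb P(\mathcal E^c)\le\delta$. Outside these two events, $P_e\le\alpha+\nu+a+3s_0$, as claimed. ∎

## Appendix B. Proof for the Lower Bound

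Suppose $n$ i.i.d. Bernoulli variables have mean $p_0$ under $\mathbb P$ and $p_1$ under $\mathbb Q$. By Cauchy–Schwarz, every event $E$ determined by them satisfies
$$\mathbb P(E)\ge\mathbb Q(E)^2\exp\Big(-\frac{n(p_1-p_0)^2}{p_0(1-p_0)}\Big).\tag{6}$$

**Lemma 3.** Let $2\sqrt n\le\Delta\le n/6$. With probability at least $\frac14e^{-36\Delta^2/n}$, the sum of $n$ independent uniform signs is at least $\Delta+1$, and the sum outside each fold is at least $\Delta$.

*Proof.* Under $\mathbb Q$, give the signs mean $6\Delta/n$. By Chebyshev's inequality and a union bound, the total and all fold sums are within $\Delta$ of their means with probability at least $1-2n/\Delta^2\ge1/2$. The total is then at least $5\Delta$, and each fold sum is at most $4\Delta$. Apply (6). ∎

Call $\Delta$ a *hole radius* if there are a distribution on a finite alphabet and a map $F$ from finite multisets of letters to $\mathbb Z^p$ with two properties:

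- Adding a letter changes $F$ by at most one in supremum norm.
- $\|F(D)-\mathbb EF(D_N)\|_\infty\ge\Delta$ for **every** multiset $D$, where $D_N$ consists of $N$ i.i.d. letters.

**Lemma 4.** (a) For an absolute constant $C_0$ and $2\le p\le e^{2N}$, $\sqrt{N\log p}/C_0$ is a hole radius.

(b) Fix $\theta\in(0,1)$. If $p\to\infty$ and $\log p=o(N)$, then $\Delta=\theta\sqrt{2N\log p}$ is eventually a hole radius.

*Proof.* (a) Take letters uniform on $\{\pm1\}^{p-1}$, let $S$ be their sum, and put $F=(S,\|S\|_\infty)$. Its mean is $(0,\bar s)$, where $\bar s=\mathbb E\|S(D_N)\|_\infty$. Since $\max\{s,|s-\bar s|\}\ge\bar s/2$ for all $s\ge0$, the number $\bar s/2$ is a hole radius.

Khintchine's inequality gives $\bar s\ge\sqrt{N/2}$, which suffices if $\log p<324$. Otherwise, by Lemma 3, each of the $p-1$ independent coordinates exceeds $\sqrt{N\log p}/9$ with probability at least $p^{-4/9}/4$. Hence $\bar s\ge\sqrt{N\log p}/18$.

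(b) We use Kolmogorov's lower exponential inequality [17, Lemma 8.1]. For each $\varepsilon>0$ there are $x_0,\varepsilon_0>0$ with the following property. If independent centered variables are bounded by $\Lambda$ and have total variance $s^2$, their sum exceeds $xs$ with probability at least $e^{-(1+\varepsilon)x^2/2}$, provided $x\ge x_0$ and $x\Lambda/s\le\varepsilon_0$.

Let $\ell=\log p$ and $d=\lceil\ell^3\rceil$. Take letters uniform on the signed basis vectors $\pm e_1,\dots,\pm e_d$, and let $S(D)\in\mathbb Z^d$ be their sum. For $S=S(D_N)$, direct calculation gives
$$\mathbb E\|S\|_2^2=N,\qquad\operatorname{Var}\|S\|_2^2\le\frac{2N^2}d,\qquad\mathbb E\sum_j(S_j^4-S_j^2)\le\frac{3N^2}d.$$
Call $\mathbf v\in\mathbb Z^d$ *typical* if
$$\|\mathbf v\|_2^2\ge(1-1/\ell)N\quad\text{and}\quad\|\mathbf v\|_\infty\le\Lambda:=\max\{1,2\sqrt N\ell^{-5/8}\}.$$
The terms $S_j^4-S_j^2$ are nonnegative, and they are at least $\frac34S_j^4$ when $|S_j|\ge2$. Chebyshev's and Markov's inequalities therefore show that $S$ is typical with probability tending to one. Note that $\Lambda\Delta=o(N)$.

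We claim that, eventually, for every typical $\mathbf v$ and every $\mathbf v'$ with $\|\mathbf v'-\mathbf v\|_1\le2\Delta$, a uniform $\phi\in\{\pm1\}^d$ satisfies
$$\mathbb P(\langle\phi,\mathbf v'\rangle\ge\Delta)\ge p^{-\theta}.\tag{7}$$
Fix a small $\varepsilon>0$ with $(1+\varepsilon)\theta^2/(1-2\varepsilon)^2<\theta$. Let $\mathcal J=\{j:|v_j'-v_j|\le\varepsilon|v_j|\}$. Then $\sum_{j\notin\mathcal J}v_j^2\le2\Lambda\Delta/\varepsilon=o(N)$. Hence eventually $\sum_{j\in\mathcal J}v_j'^2\ge(1-2\varepsilon)^2N$, while $|v_j'|\le2\Lambda$ on $\mathcal J$. Kolmogorov's inequality with $x=\theta\sqrt{2\ell}/(1-2\varepsilon)$ gives
$$\mathbb P\Big(\sum_{j\in\mathcal J}\phi_jv_j'\ge\Delta\Big)\ge2p^{-\theta}.$$
The remaining sum is independent and symmetric, which proves (7).

Next we use the ε-net argument of [18]. By Sauer's lemma, halfspaces cut out at most $(2^d+1)^{d+1}=e^{O(\ell^6)}$ subsets of the cube. A subset of measure at least $p^{-\theta}$ is avoided by $p-1$ independent uniform points with probability at most $\exp(-(p-1)p^{-\theta})$. So for large $p$ there are sign vectors $\phi_1,\dots,\phi_{p-1}$ that meet every halfspace of measure at least $p^{-\theta}$. Define
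$$\mathcal N=\{\mathbf v\in\mathbb Z^d:\max_j\langle\phi_j,\mathbf v\rangle<\Delta\},\qquad F=\big(\langle\phi_1,S\rangle,\dots,\langle\phi_{p-1},S\rangle,\operatorname{dist}_{\ell_1}(S,\mathcal N)\big).$$
The set $\mathcal N$ contains zero, and $F$ has increments at most one. Its first $p-1$ coordinates have mean zero. By (7), typical vectors are farther than $2\Delta$ from $\mathcal N$, so the last coordinate eventually has mean at least $\Delta$.

If $S(D)\in\mathcal N$, the last coordinate of $F(D)$ is zero. Otherwise one of the other coordinates is at least $\Delta$. In both cases $F(D)$ is at distance at least $\Delta$ from its mean. ∎

We now convert a hole into nearly tied residuals. Fix $u\in(0,1)$ and $0<b\le b_0:=\min\{\alpha,1-\alpha\}$, and put $h=\alpha-ub$. The feature vector has four independent components:

- a uniform $U\in[0,1]$;
- a uniform index $j\in\{1,\dots,p\}$;
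- a letter;
- a uniform *tag* $(A,B,C)\in\mathbb Z_M\times\{\pm1\}\times[-1,1]$, where $M$ is a fixed integer.

The *type* of a point is *high* if $U>1-h$, *low* if $U\le1-h-b$, and *central* otherwise. Put $q=(1-h-b/2)/L$ and $g(x)=U/L-q$. Thus $|g|\le b/(2L)$ at central points.

A *rule* consists of a symmetric statistic $\omega(D)$ of the types and tags, taking finitely many values, and of scores $s_\omega(x)\in[-1,1]$ that depend on $x$ only through its tag.

**Lemma 5.** Let $\Delta$ be a hole radius and $b<L\kappa c\Delta$. For every rule there are a problem in the general class and an $\eta>0$ such that, for every fit on a sample $D$ with $|D|\le n+1$:

1. All signed residuals are nonnegative.
2. Low residuals are strictly below central ones, which are strictly below high ones.
3. A central point has residual $q+\eta s_{\omega(D)}(x)$.

*Proof.* Choose $\gamma\in(0,1)$ so small that $\sigma=c/(2\kappa_1(1+\gamma))$ and $r=\sigma(\Delta-\gamma)$ satisfy $b/(2L)<\kappa_2r$. Let $\iota$ map the values of $\omega$ injectively into $[0,\gamma]$. Define
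$$T(D)=\sigma\big(F(D)+\iota(\omega(D))e_1-f\big),$$
where the constant vector $f$ is chosen to make $\bar\beta=0$. Then $\|T(D)\|_\infty\ge r$ for every $D$, and a deletion moves $T$ by at most $c/(2\kappa_1)$.

Let $\psi(\cdot,x)$ be the 1-periodic piecewise linear function taking the value $s_\omega(x)$ at each $\iota(\omega)$. It is bounded by one and is Lipschitz uniformly in $x$. Set
$$\mu_\beta(x)=\begin{cases}0,&x\text{ low},\\ \min\{1,\|\beta\|_\infty/r\}\,\big(g(x)-\eta\,\psi(\beta_1/\sigma+f_1,x)\big),&x\text{ central},\\ \kappa_1\beta_j,&x\text{ high},\end{cases}$$
$$Y=U/L+H\mathbf 1\{X\text{ high}\},\qquad H=\kappa_1\max_{|D|\le n+1}\|T(D)\|_\infty .$$

At central points the Lipschitz constant in $\beta$ is at most $b/(2Lr)+O(\eta)$. Choose $\eta<\min\{c/4,b/(2L)\}$ so small that this is at most $\kappa_2$. The high points give the lower constant $\kappa_1$, so Assumption 2 holds. Assumption 3 holds because $\mu_{\bar\beta}=0$ and $Y\ge0$ has density at most $L$.

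Since $F$ is integer valued and $\|T(D)\|_\infty\ge r$, the fitted value at a central point is $g(x)-\eta s_{\omega(D)}(x)$. This proves property 3. A deletion changes central predictions by at most $2\eta$ and high predictions by at most $c/2$. Thus Assumption 1 holds, in fact at all sample sizes.

Finally, low residuals lie in $[0,q-b/(2L)]$, and high residuals exceed $q+b/(2L)$. This gives properties 1 and 2. ∎

Let $\hat h$ be the fraction of high training points, and define
$$\pi_c(z)=\frac1n\#\{i\text{ central}:R_i\ge R_i'\},\qquad\pi^*=\sup_{z\text{ central}}\pi_c(z).$$
Under properties 1–3, every high or central test point has $\pi(z)\le\hat h+\pi^*$. By (3),
$$\hat h+\pi^*\le\alpha-2/n\ \Longrightarrow\ P_e\ge h+b=\alpha+(1-u)b.\tag{8}$$

The *parity rule* has $\omega=\prod_iB_i$ and $s_\omega(x)=\omega\chi(x)$, where $\chi=B$ for full conformal and $\chi=C$ for CV+.

**Lemma 6.** There is an absolute constant $C_1$ such that, if $u=7/8$ and $b\ge C_1/\sqrt n$, the parity rule satisfies the premise of (8) with probability at least $1/4$. This event depends only on the types and tags.

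*Proof.* For full conformal, every central test point has score $\prod_{i\le n}B_i$. With probability $1/2$ this equals one. In that case
$$\pi^*\le\max_\pm\frac1n\#\{i\text{ central}:B_i=\pm1\}\le b/2+\zeta,$$
where $\zeta\ge0$ and $\mathbb E\zeta=O(n^{-1/2})$.

For CV+, the fit omitting fold $k$ has a sign $\omega_k$. These signs equal $K$ independent uniform signs multiplied by a common sign. Let $\varphi$ be the fraction of folds carrying the more frequent sign. A central point $i$ of fold $k$ counts in $\pi_c(z)$ exactly when $\omega_k(C_i-C)\ge0$. Condition on all $B_i$, and apply (4) within each of the two sign groups. This gives
$$\pi^*\le\varphi b+\zeta,\qquad\zeta\ge0,\qquad\mathbb E\zeta=O(n^{-1/2}).\tag{9}$$
Moreover $\mathbb P(\varphi\le3/4)\ge1/2$. This follows from Chebyshev's inequality for $K\ge8$, and by enumeration for $2\le K\le7$.

In both cases, with probability at least $1/2$,
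$$\hat h+\pi^*\le\alpha-b/8+\zeta+|\hat h-h|.$$
Markov's inequality completes the proof when $C_1$ is large enough. ∎

*Proof of Theorem 2.* The upper bound follows from Theorem 1 and $\sqrt{\log(1+\Gamma)}\le1+\Gamma$. For the lower bound, let $\ell=\log(1/\delta)\le n$. By choosing $\delta_\alpha$ small we may assume that $\ell$ is large. It suffices to treat the three terms of $\mathcal R$ separately.

*The term $\sqrt{\ell/n}$.* This is the usual fluctuation of split conformal [4]. Take $T=0$, $\mu_\beta(x)=\kappa_1\beta_j$ and $Y=U/L$. Let $s=\alpha(1-\alpha)\sqrt{\ell/n}/4$. By (3), $P_e\ge\alpha+s$ whenever at most $\alpha n-2$ of the $U_i$ exceed $1-\alpha-s$. If the exceedance probability is changed from $\alpha+s$ to $\alpha-s$, this event has probability at least $1/2$ by Chebyshev's inequality. By (6), its true probability is at least $\frac14e^{-\ell/12}>\delta$.

In the next two cases we may assume $b\ge C_1/\sqrt n$, since otherwise the first term already dominates $b$ up to a constant. We take $u=7/8$.

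*The term $Lc\sqrt n\,\Gamma$.* This concerns only the general class. As $N\ge n/2$, Lemma 4(a) gives a hole radius $\Delta$ of order $\sqrt{n\log(2p)}$. Take $b=\min\{b_0,L\kappa c\Delta/2\}$. Lemmas 5 and 6 give $P_e\ge\alpha+b/8$ with probability at least $1/4>\delta$.

*The term $Lc\sqrt{n\ell}$.* We give a linear problem. Let the letters be uniform signs with sum $S$. Put $\Delta=\sqrt{n\ell}/9$, $\sigma=c/(2\kappa_1)$ and $b=\min\{b_0,Lc\Delta/2\}$. Define
$$T(D)=\Big(\sigma\max\{-\Delta,\min\{S,\Delta\}\},\ \eta\prod_iB_i,\ 0,\dots,0\Big).$$
Define $Y$ and $\mu_\beta$ as in Lemma 5, except that at central points
$$\mu_\beta(x)=\beta_1g(x)/(\sigma\Delta)-\kappa_1\beta_2\chi(x)/2.$$
Since $|g|/(\sigma\Delta)\le\kappa_1/2$, we have $\|\mu_\beta\|_\infty=\kappa_1\|\beta\|_\infty$. Also $\bar\beta=0$. For small $\eta$, all three assumptions hold.

On the event of Lemma 3, every fit used by the method has $\beta_1=\sigma\Delta$. Properties 1–3 then hold for the parity rule, with $\kappa_1\eta/2$ in place of $\eta$. That event is independent of the types and tags. By Lemma 6, $P_e\ge\alpha+b/8$ with probability at least $\frac1{16}e^{-4\ell/9}>\delta$. ∎

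## Appendix C. Proof for the Exact Tails

In all three cases of Theorem 3, $N/n\to1$, $\Gamma\to\infty$ and $n^{-1/2}=o(a)$. By monotonicity it suffices to consider $t\in(0,1)$.

### A. Lower Bounds

Fix $u\in(0,1-t)$ and $\theta<1$ with $(1-u)\theta>t$. Put $b=\theta a$. Lemma 4(b), applied with a constant in $(\theta,1)$, shows that Lemma 5 applies for large $n$. Also $\hat h=\alpha-ub+o_P(b)$. By (8), it is enough to find an event on which $\pi^*\le u'b+o_P(b)$ for a constant $u'<u$. Its limiting probability is then a lower bound for $\liminf\Psi(ta)$.

For a rational $\lambda\in(0,1]$, fix $M$ and a set $J\subseteq\mathbb Z_M$ with $|J|=\lambda M$.

*Full conformal.* Following [5], take $\omega=\sum_iA_i$ and $s_\omega(x)=\mathbf 1\{\omega-A\in J\}$. The event $\sum_{i\le n}A_i\in J$ has probability $\lambda$. On it, every central test point has score one, so
$$\pi^*\le\max_{\omega\in\mathbb Z_M}\frac1n\#\{i\text{ central}:\omega-A_i\in J\}=\lambda b+o_P(b).$$
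Any $\lambda<u<1-t$ is allowed. Hence $\liminf\Psi(ta)\ge1-t$.

*Jackknife+ and CV+ with $ma\to0$.* Let $\omega=(\sum A_i,\prod B_i)$, where the sum and product run over central points only. Put
$$s_\omega(x)=\tfrac12\mathbf 1\{\omega_1+A\notin J\}+\tfrac15\omega_2C.$$
Write $(\Sigma,\Pi)=\omega(\mathbf D_n)$. Since $nb\to\infty$, $\mathbb P(\Sigma\in J)\to\lambda$. The expected fraction of indices that are central and share a fold with another central point is at most $mb^2=o(b)$.

For any other central $i$, the fit $\hat\mu_i$ has state $(\Sigma-A_i,\Pi B_i)$. On $\{\Sigma\in J\}$, the scores of $Z_i$ and of a central test point under this fit are, respectively,
$$\tfrac15\Pi B_iC_i\qquad\text{and}\qquad\tfrac12\mathbf 1\{\Sigma+A-A_i\notin J\}+\tfrac15\Pi B_iC.$$
Thus $R_i\ge R_i'$ requires both $\Sigma+A-A_i\in J$ and $\Pi B_i(C_i-C)\ge0$.

For each fixed value of $(\Sigma+A,\Pi,C)$, a random point is central and meets both conditions with probability $\lambda b/2$. Applying (4) to the $2M$ values of $(A_i,B_i)$ shows that the empirical fractions are within $O_P(n^{-1/2})$ of this, uniformly over those fixed values. Hence $\pi^*\le\lambda b/2+o_P(b)$ on $\{\Sigma\in J\}$. Any $\lambda\le1$ with $\lambda<2u$ is allowed, so $\liminf\Psi(ta)\ge\min\{1,2(1-t)\}$.

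*CV+ with $K\to\infty$.* For $t<1/2$, choose $u\in(1/2,1-t)$ and use the parity rule. In (9), $\varphi\to1/2$ in probability. Hence $\Psi(ta)\to1$.

### B. Upper Bounds

Take any sequence of problems in the general class. We first show that the excess arises from a set of mass at most $(1+o(1))a$. In the notation of Appendix A, put
$$\gamma=\max\{\Gamma^{-1},(a\sqrt n)^{-1/2}\},\qquad\nu=\gamma a/2,\qquad w=\tau\Gamma^{1/3},\qquad k=\lceil\Gamma^{1/3}\rceil .$$
Then $\gamma\to0$, $\mathbb P(\mathcal E)\to1$ and $Lkw=o(a)$. Lemma 2, and (5) with $s_0=a/2$, give
$$\sup_z\mathbb P(I_w(z)\ge\nu)=o(1),\qquad\mathbb P(Z\text{ is missed},\ \mathcal E,\ V>\alpha+3a)=o(a).\tag{10}$$

Choose $q$ with $G(q)\le\alpha+\gamma a\le G(q-)$. By Lemma 1, one of the intervals $(q+(j-1)w,q+jw]$, $1\le j\le k$, has $\rho(Z)$-probability at most $(a+Lkw)/k=o(a)$. Denote it by $(q_+-w,q_+]$. Similarly, choose $(q_--w,q_-]$ of probability $o(a)$ among the intervals $(q-(j+1)w,q-jw]$, $1\le j\le k$.

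Now call a point *low*, *central* or *high* according as $\rho\le q_-$, $q_-<\rho\le q_+$ or $\rho>q_+$. Let $b$ and $h$ be the central and high masses, and define $\pi_c$ as before. Then
$$b\le(1+o(1))a,\qquad h+b\ge\alpha+\gamma a,\qquad v:=\alpha+\gamma a-h\ge0 .$$

Call $z$ *regular* if $\rho(z)$ avoids the two chosen intervals and $I_w(z)<\nu$. On $\mathcal E$, a regular low point has $\pi(z)>h+b-2\nu\ge\alpha$, so it is covered. A regular central point has $\pi(z)>h-2\nu+\pi_c(z)$, so it can be missed only if $\pi_c(z)\le v$.

The probability that $\mathcal E$ holds and $Z$ is irregular, missed and not high is $o(a)$. Indeed, the two chosen intervals have mass $o(a)$, and (10) handles $V>\alpha+3a$. Low points have $V\ge\alpha$, so the remaining points have mass at most $b+3a$. By (10), each of them is irregular with probability $o(1)$. Therefore
$$P_e\le\alpha-v+W+o_P(a),\qquad W:=\mathbb P(Z\text{ central},\ \pi_c(Z)\le v\mid\mathbf D_n)\le b.\tag{11}$$

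*Full conformal.* Among the $n+1$ points, at most $nv+1$ are central and have at most $nv$ other central points with a residual at least as large. Exchangeability gives $\mathbb EW\le v+1/n=v+o(a)$.

*CV+ with $ma\to0$.* As in [6], add $m$ test points as an extra fold. Compare two points from different folds using the fit that omits both folds. Consider the central points whose residual is matched or exceeded by at most $nv$ central points of other folds, and let $s$ be their number. They form at least $s(s-m)/2$ pairs across folds, and each pair is counted by at least one of its members. Hence $s(s-m)/2\le snv$, so $s\le2nv+m$. By symmetry,
$$\mathbb EW=\frac{\mathbb Es}{n+m}\le2v+\frac mn=2v+o(a),$$
because $m/(na)=ma/(na^2)\to0$.

Let $j=1$ for full conformal and $j=2$ in the second case, and fix $t'\in(0,t)$. By (11),
$$\mathbb P(P_e>\alpha+ta)\le\mathbb P(W>v+t'a)+o(1).$$
The event on the right is empty unless $v\le(1-t'+o(1))a$. In that range, Markov's inequality bounds its probability by
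$$\frac{jv+o(a)}{v+t'a}\le j(1-t')+o(1).$$
Letting $t'\uparrow t$ proves parts 1 and 2.

*CV+ with $ma\to\infty$.* Let $r_l(z)$ be the absolute residual under the fit omitting fold $l$. Define
$$G_l(r)=\mathbb P(Z\text{ central},\ r_l(Z)\ge r\mid\mathbf D_n),$$
and let $\hat G_l$ be its empirical version on fold $l$. Then $\pi_c(z)=K^{-1}\sum_l\hat G_l(r_l(z))$. Fold $l$ is independent of $r_l$. By (4), the quantity $\zeta=K^{-1}\sum_l\|\hat G_l-G_l\|_\infty$ has mean at most $3\sqrt{b/m}=o(a)$.

Condition on $\mathbf D_n$, and let $E$ be the event defining $W$. For all $s\ge0$, $\mathbb P(Z\text{ central},\ G_l(r_l(Z))\le s\mid\mathbf D_n)\le s$. Consequently
$$\mathbb E\big[G_l(r_l(Z))\mathbf 1_E\mid\mathbf D_n\big]\ge\int_0^W(W-s)\,ds=W^2/2 .$$
Averaging over $l$ gives $W^2/2\le W(v+\zeta)$. Hence $W-v\le W/2+\zeta\le b/2+\zeta$. By (11), $P_e\le\alpha+a/2+o_P(a)$, which proves part 3. ∎
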